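\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sT}{\mathcal{T}}

\begin{document}

\title{\Large\bf Factorized Mutual Information Maximization\\ via Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merkh and Mont\'ufar showed that the average multi-information of a family of margins has the same maximizers as the multi-information exactly when the family is a connected covering. We derive this directly from the monotonicity and submodularity of entropy, without determining what the maximizers are. The argument also covers approximate maximizers. We then give short proofs of their two theorems on the separated factorized mutual information, and answer their question about different pairings of the variables.
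\end{abstract}

\section{Introduction}

The multi-information measures how far a collection of random variables is from being independent. For two variables it is the mutual information (MI). Its maximization was studied by Ay~\cite{Ay}, and Ay and Knauf~\cite{AK} showed that for $n$ variables with $N$ states the maximizers are the uniform distributions on codes with $N$ words and minimum distance $n$.

Merkh and Mont\'ufar~\cite{MM} considered averages of the multi-information over a family of margins, which are cheaper to estimate and serve as intrinsic rewards in reinforcement learning. Their main result on general families~\cite[Theorem~11]{MM} says that such an average has the same maximizers as the multi-information if the margins form a connected covering, and strictly more otherwise. Their proof starts from the classification of Ay and Knauf. It shows that margins of code distributions are code distributions, and glues the codes along overlapping margins. The converse is a case analysis that uses the dimension formula for two-way transportation polytopes. Their other two theorems~\cite[Theorems~16 and~17]{MM} concern averages over disjoint pairs, and use in addition a basis for hierarchical models and a series of propositions on partitions into codes.

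We prove all three theorems from three textbook properties of entropy. The point is that two functionals can be shown to have the same maximizers without describing any of them. The gap between the multi-information of a set of variables and its largest possible value grows with the set, and it is subadditive on overlapping sets. This settles connected coverings. For any other family, two independent dice give an additional maximizer.

The tools are classical. Entropy was studied as a monotone submodular set function by Fujishige~\cite{Fujishige}, and the corresponding properties of the multi-information are treated by Studen\'y and Vejnarov\'a~\cite{SV}. The non-negativity of the gap is~\cite[Lemma~4.1]{AK}, and for the edges of a tree our inequality~\eqref{eq:chain} follows from a formula of Chow and Liu~\cite{CL}. Submodularity has been used to merge overlapping sets for a different dependence measure by Chan et al.~\cite{Chan}, and to study maximizers of related measures by Reing, Ver Steeg and Galstyan~\cite{Reing}. For the theorems on disjoint pairs we keep two ideas from~\cite{MM}: counting margin equations, and grouping vertices by cyclic shifts.

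\medskip

Section~\ref{sec:entropy} lists the facts about entropy that we need, and Section~\ref{sec:measures} recalls the factorized measures. Section~\ref{sec:FMI} proves the theorem on connected coverings. Section~\ref{sec:SFMI} proves the two theorems on disjoint pairs and compares different pairings. Section~\ref{sec:discussion} reviews what has been simplified.

\section{Entropy and multi-information}
\label{sec:entropy}

Fix $N\geq2$. An $N$-ary variable takes values in $\Z_N=\{0,\ldots,N-1\}$. Logarithms are to base $N$, so that a uniform $N$-ary variable has entropy $H=1$. Identities between random variables are meant with probability one. Given $N$-ary variables $X_1,\ldots,X_n$, we write $V=\{1,\ldots,n\}$ and $X_A=(X_i)_{i\in A}$ for $A\subseteq V$.

The following facts are the only results that we quote; see~\cite[Chapter~2]{CT}.
\begin{itemize}
\item[(E1)] If $U$ takes values in a set of size $m$, then $H(U)\leq\log m$, with equality if and only if $U$ is uniform on that set.
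\item[(E2)] Monotonicity: $H(U)\leq H(U,W)$, with equality if and only if $W$ is a function of $U$.
\item[(E3)] Submodularity: $H(X_{A\cup B})+H(X_{A\cap B})\leq H(X_A)+H(X_B)$.
\end{itemize}
The multi-information and the mutual information are
\[
I(X_A)=\sum_{i\in A}H(X_i)-H(X_A),\qquad MI(U,W)=H(U)+H(W)-H(U,W).
\]
We write $I$ for the multi-information of all the variables under consideration. Maximizers are always taken over all joint distributions of these variables.

\section{Factorized measures}
\label{sec:measures}

The definitions in this section are those of~\cite{MM}. Throughout, $\Lambda$ is a non-empty family of non-empty subsets of $V$. (An empty margin would only rescale the average below.)

\begin{definition}
The \emph{$\Lambda$-factorized multi-information} is
\[
I_\Lambda=\frac{1}{|\Lambda|}\sum_{\lambda\in\Lambda}I(X_\lambda).
\]
It is called the FMI when $\Lambda$ consists of all pairs.
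\end{definition}

\begin{definition}
We call $\Lambda$ a \emph{connected covering} if there are $\lambda_1,\ldots,\lambda_T\in\Lambda$ with union $V$ such that each $\lambda_t$, $t\geq2$, meets $\lambda_1\cup\cdots\cup\lambda_{t-1}$.
\end{definition}

\begin{definition}
The \emph{separated factorized mutual information} of $\bX=(X_1,\ldots,X_n)$ and $\bY=(Y_1,\ldots,Y_n)$ is
\[
SFMI(\bX,\bY)=\frac1n\sum_{i=1}^n MI(X_i,Y_i).
\]
This is $I_\Lambda$ for $2n$ variables, with $\Lambda$ given by the pairs $\{X_i,Y_i\}$.
\end{definition}

\section{Maximizers of the factorized multi-information}
\label{sec:FMI}

Given a joint distribution, define the \emph{gap} of a non-empty set $A\subseteq V$ as
\begin{equation}
\label{eq:gap}
g(A):=|A|-1-I(X_A)=H(X_A)-1+\sum_{i\in A}\big(1-H(X_i)\big).
\end{equation}

\begin{lemma}
\label{lem:gap}
If $\emptyset\neq A\subseteq B$, then $0\leq g(A)\leq g(B)$. If $A\cap B\neq\emptyset$, then $g(A\cup B)\leq g(A)+g(B)$.
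\end{lemma}

\begin{proof}
Up to a constant, $g(A)$ is $H(X_A)$ plus a sum of weights $1-H(X_i)$, which are non-negative by (E1). Hence $g$ inherits monotonicity and submodularity from $H$. It vanishes on singletons, so it is non-negative. For overlapping sets this gives $g(A\cup B)\leq g(A\cup B)+g(A\cap B)\leq g(A)+g(B)$.
\end{proof}

\begin{theorem}[$I_\Lambda$ vs.\ I, {\cite[Theorem~11]{MM}}]
\label{thm:main}
Let $\sM$ and $\sM_\Lambda$ be the sets of maximizers of $I$ and of $I_\Lambda$ for $N$-ary variables $X_1,\ldots,X_n$. Then $\sM\subseteq\sM_\Lambda$, with equality if and only if $\Lambda$ is a connected covering.
\end{theorem}

\begin{proof}
By~\eqref{eq:gap}, $g(A)=0$ when the variables in $A$ all equal one uniform variable. Thus the gaps, which are non-negative, can all vanish at once. It follows that
\begin{equation}
\label{eq:zero}
\sM=\{g(V)=0\},\qquad \sM_\Lambda=\{g(\lambda)=0\text{ for all }\lambda\in\Lambda\}.
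\end{equation}
Since $0\leq g(\lambda)\leq g(V)$, we have $\sM\subseteq\sM_\Lambda$.

If $\Lambda$ is a connected covering, adjoining the sets $\lambda_t$ one at a time gives, by Lemma~\ref{lem:gap},
\begin{equation}
\label{eq:chain}
g(V)\leq g(\lambda_1)+\cdots+g(\lambda_T).
\end{equation}
Hence $\sM_\Lambda\subseteq\sM$.

Otherwise, start with any member of $\Lambda$ and keep adjoining members that meet the current union. This ends with a set $S$, $\emptyset\neq S\neq V$, such that each $\lambda\in\Lambda$ lies in $S$ or in $V\setminus S$. Take independent uniform variables $U,W$, and let $X_i=U$ for $i\in S$ and $X_i=W$ for $i\notin S$. Then $g(\lambda)=0$ for all $\lambda\in\Lambda$, but $g(V)=H(U,W)-1=1$. Hence $\sM_\Lambda\neq\sM$.
\end{proof}

In particular, the FMI has the same maximizers as the multi-information.

\begin{example}
For $\Lambda=\{\{1,2\},\{2,3\}\}$, inequality~\eqref{eq:chain} reads
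\[
I(X_1,X_2,X_3)\geq MI(X_1,X_2)+MI(X_2,X_3).
\]
If both terms on the right have their largest value $1$, the left side has its largest value $2$. We do not need to know which maximizers the two margins are.
\end{example}

\begin{remark}
\label{rem:stable}
The proof also applies to distributions that are only nearly optimal. We have $\max I-I=g(V)$, while $\max I_\Lambda-I_\Lambda$ is the average of the $g(\lambda)$. Repeated sets can be dropped from the list in~\eqref{eq:chain}. So for a connected covering and every joint distribution,
\[
\max I_\Lambda-I_\Lambda\;\leq\;\max I-I\;\leq\;|\Lambda|\,(\max I_\Lambda-I_\Lambda).
\]
\end{remark}

\section{Maximizers of the factorized mutual information}
\label{sec:SFMI}

We now consider $2n$ $N$-ary variables $(\bX,\bY)$. A transportation polytope is the set of all joint distributions with prescribed margins. Let $\sT$ be the polytope of distributions $q$ on $\Z_N^n$ whose $n$ coordinates are each uniform.

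Permutations enter as in~\cite{AK}, through the following observation. Suppose that $U,W$ are $N$-ary, $W=f(U)$, and $W$ is uniform. Then $f$ is onto, and hence a permutation. Consequently $U$ is uniform, and the joint distribution determines $f$.

\begin{theorem}[SFMI vs.\ I, {\cite[Theorem~16]{MM}}]
\label{thm:polytopes}
A distribution maximizes the SFMI if and only if it maximizes each $MI(X_i,Y_i)$, and every maximizer of $I$ does so. These distributions form $N!^n$ pairwise disjoint transportation polytopes. Each polytope has dimension $N^n-1-n(N-1)$, and every point of its relative interior has support of size $N^n$.
\end{theorem}

\begin{proof}
The first sentence follows from~\eqref{eq:zero} and Theorem~\ref{thm:main}. By (E2) and (E1),
\[
MI(X_i,Y_i)\leq H(Y_i)\leq1,
\]
with equality throughout if and only if $Y_i$ is uniform and a function of $X_i$. Equivalently, $X_i$ is uniform and $Y_i=\sigma_i(X_i)$ for a unique permutation $\sigma_i$. Each of the $N!^n$ choices of $\sigma=(\sigma_1,\ldots,\sigma_n)$ prescribes different pair margins. The set of maximizers is therefore the disjoint union of the transportation polytopes
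\[
\sS_\sigma=\big\{\text{the distribution of $\bX$ lies in $\sT$, and $Y_i=\sigma_i(X_i)$ for all $i$}\big\}.
\]
Each is a copy of $\sT$, with the entry $q(x)$ placed at $(x,\sigma(x))$ and zeros elsewhere.

The polytope $\sT$ consists of the non-negative solutions of the $1+n(N-1)$ equations
\[
\sum_x q(x)=1,\qquad \sum_{x\colon x_i=a}q(x)=\frac1N\quad(1\leq i\leq n,\ a\neq0).
\]
These are linearly independent. Indeed, $q(0,\ldots,0)$ occurs only in the first, and among the others $q(0,\ldots,a,\ldots,0)$, with $a$ in position $i$, occurs only in equation $(i,a)$. The uniform distribution $u$ is a strictly positive solution, so $\dim\sT=N^n-1-n(N-1)$. A relative interior point is a convex combination of points of $\sT$ with positive weight on $u$, so all its $N^n$ entries are positive.
\end{proof}

On each of these polytopes, both $I$ and $MI(\bX,\bY)$ depend only on the entropy of $\bX$. This gives the remaining theorem.

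\begin{theorem}[SFMI vs.\ MI, {\cite[Theorem~17]{MM}}]
\label{thm:vertices}
Each $\sS_\sigma$ contains exactly $N!^{n-1}$ maximizers of $I$, and all of them are vertices. They can be partitioned into $(N-1)!^{n-1}$ affinely independent sets of size $N^{n-1}$. These sets have a common centroid, which is the only maximizer of $MI(\bX,\bY)$ lying in $\sS_\sigma$.
\end{theorem}

\begin{proof}
Identify $\sS_\sigma$ with $\sT$. On $\sS_\sigma$ all $2n$ variables are uniform and $H(\bX)=H(\bY)=H(\bX,\bY)$. Hence
\begin{equation}
\label{eq:entropy}
I=2n-H(\bX),\qquad MI(\bX,\bY)=H(\bX).
\end{equation}
Every joint distribution satisfies $MI(\bX,\bY)\leq H(\bX)\leq n$. By~\eqref{eq:entropy} and (E1), the uniform distribution $u$ is the only point of $\sT$ that attains this bound.

By~\eqref{eq:zero} the maximum of $I$ is $2n-1$. A point of $\sT$ attains it if and only if $H(\bX)=1=H(X_1)$. By (E2), this means that
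\[
\bX=(X_1,\pi_2(X_1),\ldots,\pi_n(X_1))
\]
for maps $\pi_2,\ldots,\pi_n$, which must be permutations. We obtain $N!^{n-1}$ distinct points $q_\pi$. Since $X_1$ has to be uniform, no other point of $\sT$ has its support inside that of $q_\pi$. Thus $q_\pi$ is a vertex.

Let $t=(t_2,\ldots,t_n)\in\Z_N^{n-1}$ act on $\pi$ by adding the constant $t_i$ to $\pi_i$. Every orbit has $N^{n-1}$ elements, so there are $(N-1)!^{n-1}$ orbits. A string $x\in\Z_N^n$ lies in the support of $q_{\pi+t}$ for exactly one $t$, namely $t_i=x_i-\pi_i(x_1)$. Hence the vertices in an orbit have disjoint supports and are affinely independent. Their centroid gives each $x$ the mass $N^{-(n-1)}N^{-1}$, so it equals $u$.
\end{proof}

\begin{example}
For $n=2$ and $N=3$, the polytope $\sT$ consists of the $3\times3$ doubly stochastic matrices divided by $3$, and has dimension $4$. The six permutations form the two orbits $\{a\mapsto a+t\}$ and $\{a\mapsto-a+t\}$. They span two triangles with centroid $u$, which are the ones listed in the appendix of~\cite{MM}.
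\end{example}

Each of the $n!$ ways of pairing the $X_i$ with the $Y_j$ defines its own SFMI. Merkh and Mont\'ufar ask how the MI maximizers obtained from different pairings are related, and how many there are altogether~\cite[Section~6]{MM}. Lemma~\ref{lem:gap} answers this as well.

\begin{corollary}
\label{cor:pairings}
No maximizer of $MI(\bX,\bY)$ maximizes the SFMI of two different pairings. Hence exactly $n!\,N!^n$ maximizers of $MI(\bX,\bY)$ maximize the SFMI of some pairing.
\end{corollary}

\begin{proof}
Two different pairings match some $Y_k$ with different variables $X_i$ and $X_j$. For a common maximizer of their SFMIs, \eqref{eq:zero} and Lemma~\ref{lem:gap} give
\[
g(\{X_i,X_j\})\leq g(\{X_i,X_j,Y_k\})\leq g(\{X_i,Y_k\})+g(\{X_j,Y_k\})=0.
\]
But a maximizer of $MI(\bX,\bY)$ has $H(\bX)=n$, so $\bX$ is uniform and $g(\{X_i,X_j\})=1$. This proves the first claim. By Theorems~\ref{thm:polytopes} and~\ref{thm:vertices}, each pairing contributes exactly $N!^n$ maximizers of $MI(\bX,\bY)$.
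\end{proof}

For $n=N=2$ these are the eight distributions marked in~\cite[Example~5]{MM}.

\section{Discussion}
\label{sec:discussion}

We obtained the three theorems of~\cite{MM}, for all $n$ and all $N\geq2$, from (E1)--(E3). The proofs differ from the original ones as follows.

\paragraph{$I_\Lambda$ vs.\ I}
The classification of the maximizers of $I$ is neither quoted nor reproved on the way to Theorem~\ref{thm:main}. Even the characterizations of equality in (E1) and (E2) are not needed there. Monotonicity of the gap replaces the lemma on margins of codes, and subadditivity replaces the gluing of codes. One explicit distribution replaces the case analysis and the dimension formula. The bounds in Remark~\ref{rem:stable} require no further work.

\paragraph{SFMI vs.\ I and MI}
All maximizing polytopes are copies of $\sT$, whose equations are triangular. By~\eqref{eq:entropy}, the maximizers of $I$ and of the MI are its points of least and greatest entropy. The propositions on codes and partitions in~\cite[Section~7]{MM} reduce to solving $x_i=\pi_i(x_1)+t_i$ for $t_i$.

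\subsection*{Possible generalizations}
Equation~\eqref{eq:zero}, and with it Theorem~\ref{thm:main}, remains valid for averages with arbitrary positive weights. The assumption of equal state spaces is used to make all gaps vanish at once. We have not treated variables with different numbers of states, a case that~\cite{MM} also leaves aside.

\end{document}
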